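\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}
\def\Nishio{\mathop{\mathrm{Nishio}}}
\def\F{\mathbb{F}}

\begin{document}
\title{Faster Single-digit Deduction in Sudoku}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We solve single-digit ``Nishio'' subproblems of $n\times n$ Sudoku puzzles deterministically, in time $2^{O(n\sqrt{\log\log n/\log n})}$ and polynomial space, using a recent subexponential algorithm for sparse constraint problems as a subroutine. The exponent is smaller by a factor of $\sqrt{\log\log n}$ than the one given by the fastest set cover algorithm known to us. For square blocks, we also count the placements of a digit exactly in time $2^{o(n)}$ when the candidate cells of each block form a matrix of rank $n^{o(1)}$, and we give a reduction from 3-SAT in which $n$ is linear in the number of clauses.
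\end{abstract}

\section{Introduction}

A Sudoku puzzle is an $n\times n$ array of cells, tiled by $a\times b$ blocks with $ab=n$, in which some cells hold digits from $1$ to $n$. It is solved by completing the array so that each digit occurs once in each row, each column, and each block. The newspaper version has $a=b=3$; for general $n$ the problem is NP-hard~\cite{YS}.

People solve these puzzles by keeping track of the cells that remain available to each digit,-and by using deduction rules to discard some of them. The strongest rule that looks at only one digit is called \emph{Nishio}. It discards every cell that cannot be extended to a consistent placement of all $n$ copies of that digit. Eppstein~\cite{Epp} proved that applying this rule is NP-hard, and gave an algorithm for it whose running time, for square blocks, is $2^{n-\Omega(\sqrt n\log n)}$.

Much smaller bounds became possible in 2026, when preprints of OpenAI~\cite{OAI} and Claude~\cite{Cla} gave subexponential algorithms for 3-SAT, taking time $2^{O(c/\sqrt{\log c})}$ on formulas with $c$ clauses. Subexponential algorithms for packing and covering by small sets followed~\cite{CMZ,KKN,KPSZ}, and these apply to Nishio. The best resulting bound that we know of is
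$$2^{O(n\log\log n/\sqrt{\log n})},$$
from the set cover algorithm of Koana, Kumabe, and Nederlof~\cite{KKN}.

Our main result (Theorem~\ref{thm:main}) is a deterministic, polynomial-space algorithm for Nishio, for blocks of every shape, with running time
$$2^{O(n\sqrt{\log\log n/\log n})}.$$
It uses one recent result as a black box, Gaspers' algorithm for ring-valued constraint problems~\cite{Gas}, which we state as Theorem~\ref{thm:csp}.

We prove three further results. First, for square blocks we count placements exactly in time $2^{o(n)}$ whenever the available cells of each block form a matrix of rank $n^{o(1)}$, even if almost all cells are available (Theorem~\ref{thm:count}). The covering algorithms above discard solutions and do not provide such counts. Second, we solve complete puzzles in time $2^{O(n^2\sqrt{\log\log n/\log n})}$ (Corollary~\ref{cor:full}). Third, we replace the reduction from 3-SAT in~\cite{Epp}, in which $n$ is quadratic in the size of the formula, by a linear one (Theorem~\ref{thm:hard}). It shows that our exponent cannot be reduced by more than a further factor of $O(\sqrt{\log\log n})$ without improving the bound for 3-SAT quoted above.

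\section{Nishio}

We use the terminology of~\cite{Epp}. A \emph{valid placement} is a set of cells meeting every row, column, and block exactly once. For a set $S$ of cells, $\Nishio(S)$ is the union of the valid placements contained in $S$. A \emph{band} is a row of blocks, and a \emph{stack} is a column of blocks. Logarithms are binary, $[q]=\{1,\dots,q\}$, and $n$ is assumed to exceed a suitable constant.

An instance of \emph{$k$-dimensional matching} of order $n$ consists of $k$ disjoint classes of $n$ elements and a set $S$ of tuples, each having one element from each class. A \emph{perfect matching} is a set of $n$ disjoint tuples. If we identify a cell with the triple formed by its row, column, and block, then valid placements become perfect matchings. We allow $k\in\{3,4\}$, since the second value will cover complete puzzles.

Bj\"orklund~\cite{Bjo} solves 3-dimensional matching in randomized time $2^nn^{O(1)}$. Eppstein's algorithm instead searches a graph whose vertices are the sets of rows that are nearly evenly distributed among the bands. Among the subexponential algorithms, that of Kundu, Panolan, Saurabh, and Zehavi~\cite{KPSZ} has exponent $O(n(\log\log n)^4/\sqrt{\log n})$. Koana et al.~\cite{KKN} find minimum covers of $N$ elements by sets of size $k$ with exponent $O(N\kappa\log(1/\kappa))$, where $\kappa=k/\sqrt{\log N}$; the case $k=3$, $N=3n$ is the bound in the introduction.

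Our subroutine is the following generalization of the 3-SAT algorithms. We need it only for Boolean unknowns and prime fields.

\begin{theorem}[Gaspers~{\cite[Theorem 27]{Gas}}]
\label{thm:csp}
Consider a set of Boolean unknowns and a collection of \emph{constraints}, each a function from the assignments of at most $\beta$ of the unknowns to a commutative ring. Suppose that every unknown occurs in a constraint and that the arities of the constraints sum to $L$. The sum, over all assignments, of the product of the constraints can be computed deterministically in polynomial space with
$$2^{O(L/\sqrt{\log(2+L/\beta)})}$$
operations, besides those for reading the input. A ring operation, or an evaluation of a constraint by an oracle, counts as one operation.
\end{theorem}

We also need to make instances sparse. The next lemma is not new. It is the canonical sparsification of Kundu et al.~\cite{KPSZ}, related to the containers of~\cite{KKN}, and we include the proof to fix its parameters and space usage. The \emph{degree} of an instance is the largest number of tuples containing one element.

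\begin{lemma}
\label{lem:sparse}
Given a $k$-dimensional matching instance $S$ of order $n$, with $k\le4$, we can list subsets of $S$ of degree $O(\log^8n)$, in total time $2^{O(n/\log n)}$ and polynomial space, so that if $S$ has a perfect matching then so does one of these subsets.
\end{lemma}

\begin{proof}
Let $t=\lceil n/\log^2n\rceil$ and $D=\lceil(en/t)^k\rceil=O(\log^8n)$. Give the $i$th tuple weight $2^i$. Call a set of $t$ disjoint tuples \emph{canonical} if it is the lightest such set with its union. There are at most $\binom nt^k\le D^t$ canonical sets. Let $c(Z)$ be the number of them that contain $Z$. For each $Z\subseteq S$ with $|Z|<t$ and $c(Z)>0$, list
$$S_Z=\{s\in S\mid c(Z\cup\{s\})\ge c(Z)/D\}.$$
A canonical set has at most one tuple through any element, so $S_Z$ has degree at most $D$. The list can be produced by a constant number of nested loops over sets of at most $t$ tuples, in time $n^{O(t)}$ and polynomial space.

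Let $P$ be the lightest perfect matching. Each of its $t$-element subsets is canonical, since otherwise an exchange would make $P$ lighter. Start with $Z=\emptyset$, and as long as $P\not\subseteq S_Z$, add a tuple of $P\setminus S_Z$ to $Z$. This tuple is new, because $Z\subseteq S_Z$, and adding it divides $c(Z)$ by more than $D$. After $t$ additions we would have $c(Z)<1$, although $Z$ would be canonical. So the process stops earlier, with $P\subseteq S_Z$.
\end{proof}

\section{Algorithm}
\label{sec:alg}

After sparsification, naming the cell chosen in a block takes $O(\log\log n)$ bits. A direct use of Theorem~\ref{thm:csp} therefore has $L=O(n\log\log n)$, and recovers the known bound. Our plan is to reduce $L$ to $O(n)$ by using much wider constraints, with $\log(L/\beta)$ of order $\log n/\log\log n$. This moves the factor $\log\log n$ under the square root.

To do so, we give every row, column, and block an address consisting of $O(\log\log n)$ symbols. We rewrite the number of placements as a weighted sum in which only objects with similar addresses interact. Each interaction can then be evaluated inside one constraint, responsible for all addresses with a given symbol in a given position. The unknowns need only say which position is used, and this takes $O(1)$ bits per object on average.

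The algorithm works with the following algebraic objects. Throughout, $p$ is a prime with $n^2<p\le n^{O(1)}$, and $1\le\Delta\le n^{O(1)}$.

\begin{definition}
A \emph{$\Delta$-system} of order $n$ has a set $X$ of at most $3n$ variables, partitioned into \emph{bundles} of size at most $\sqrt n$, and at most $n$ \emph{factors}. Each factor has at most $\Delta$ \emph{wires}. A wire $e$ carries the sum $\sigma_e$ of some of the variables of one bundle, its \emph{source}, and each bundle is the source of at most $\Delta\sqrt n$ wires. Each factor $f$ is a polynomial over $\F_p$, of degree at most three, in the sums carried by its wires. The \emph{value} of the system is
$$\sum_{x\in\{0,1\}^X}\ \prod_{\xi\in X}(-1)^{1-x_\xi}\prod_f f(x).$$
\end{definition}

The \emph{matrix} of a block is the $0$--$1$ matrix indicating which of its cells belong to $S$. Ranks are over the rationals unless stated otherwise.

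\begin{lemma}
\label{lem:encode}
In each of the following cases, we can construct in polynomial time a system of order $n$ whose value is the number of perfect matchings in $S$, modulo $p$.
\begin{enumerate}
\item[(a)] If $S$ is a $k$-dimensional matching instance of order $n$ and degree at most $D$, with $k\le4$, we obtain a $3D$-system.
\item[(b)] If $S$ is a set of cells in a grid with square blocks, and the matrix of each block has rank at most $\rho$, we obtain a $2\rho$-system.
\end{enumerate}
\end{lemma}

\begin{proof}
We use inclusion--exclusion, as in Ryser's formula~\cite{Rys}. Make a variable for each element outside the first class, and a factor for each element of the first class. This factor is the sum, over the tuples containing the element, of the product of their $k-1$ variables. The signed sum over $x$ annihilates each monomial that omits a variable and maps every other monomial to its coefficient. The product of the factors is homogeneous of degree $|X|$, so the surviving terms use each variable exactly once and correspond to the perfect matchings. For (a), use singleton bundles, and give each factor one wire for each variable occurring in it.

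For (b), let the blocks be the first class. Make one bundle from the rows of each band and one from the columns of each stack. The factor of a block with matrix $M$ is $y^{\mathsf T}Mz$, where $y$ and $z$ are the variables of its band and stack. The rank of $M$ over $\F_p$ is at most $\rho$. If $M[I,J]$ is a largest submatrix invertible over $\F_p$, then
$$M=M[\,\cdot\,,J]\,M[I,J]^{-1}M[I,\,\cdot\,].$$
Hence the factor is a bilinear form in the entries of $y^{\mathsf T}M[\,\cdot\,,J]$ and $M[I,\,\cdot\,]z$. These are at most $2\rho$ sums, each of variables from one bundle, and each bundle serves only $\sqrt n$ blocks.
\end{proof}

Now fix a $\Delta$-system. Let $d$ be the least multiple of $12$ with $d\ge72\ln(\Delta\log^2n)$. For the rest of this section assume that $2^d\le n^{1/20}$; the other case will be handled by brute force. Let $q\ge2$ be the largest power of two for which $Q=q^d$ is at most $n^{1/20}$. Then
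\begin{equation}
\label{eq:param}
\Delta\le2^d\le Q\le n^{1/20},\qquad \Delta e^{-d/72}\le\frac1{\log^2n},\qquad \log q\ge\frac{\log n}{40d}.
\end{equation}
An \emph{address} is a word in $[q]^d$. We will give an address to each factor and each bundle, and a variable inherits the address of its bundle. A wire has \emph{type} $(u,v)$ if its factor is at $u$ and its source is at $v$. Let $W\le\Delta n$ be the number of wires. We balance the types by a second moment argument, as in~\cite[Lemma 10]{Gas}.

\begin{lemma}
\label{lem:address}
In polynomial time we can choose addresses so that each type has at least $W/Q^2-3n^{4/5}$ wires, and each address has at most $7n/Q$ factors and variables in total.
\end{lemma}

\begin{proof}
Choose the addresses of the factors and bundles uniformly and 4-wise independently. The number of wires of a given type has mean $W/Q^2$. Two wires with no common end have independent types. Any other ordered pair of wires contributes at most one to the sum, over all types, of the variances of these numbers. There are at most $2\Delta\sqrt n\,W\le2\Delta^2n^{3/2}$ such pairs.

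The number of factors and variables at an address has mean at most $4n/Q$. Since bundles have size at most $\sqrt n$, the variances of these numbers sum to at most $4n^{3/2}$.

Thus for some choice the total squared deviation of all these counts is at most $6\Delta^2n^{3/2}$. Each deviation is then at most $3\Delta n^{3/4}\le3n^{4/5}\le3n/Q$. We find such a choice by searching the standard 4-wise independent sample space of size $O(n^4)$, given by polynomials of degree at most three over a binary field.
\end{proof}

A variable is \emph{near} a factor if their addresses differ in at most $d/6$ positions. The next lemma replaces each wire by near variables, at the cost of a few exceptional linear forms. Its underlying identity expresses the complementation of a binary word as a low-degree polynomial in single-bit flips, plus a correction of low rank. That idea is used in~\cite{OAI} (see also~\cite[Remark 9]{Gas}), and the interpolation of parity near its mean appears in the work of Alman and Williams on matrix rigidity~\cite{AW}.

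\begin{lemma}
\label{lem:rewire}
In polynomial time we can find $\nu=O(n/\log^2n)$ linear forms $\ell_1,\dots,\ell_\nu$ with integer coefficients, taking values between $-n$ and $n$ on $\{0,1\}^X$, and express each $\sigma_e$ as an $\F_p$-linear combination of these forms and of variables near the factor of $e$.
\end{lemma}

\begin{proof}
For addresses $u,v$ and $T\subseteq[d]$, let $\pi(T)$ be the address that agrees with $v$ on $T$ and with $u$ on the complement $\bar T$. A \emph{cube} for $(u,v)$ is a family of $2^d$ wires $e_T$, where $e_T$ has type $(\pi(T),\pi(\bar T))$. For fixed $T$, the map $(u,v)\mapsto(\pi(T),\pi(\bar T))$ is a permutation of the types. Therefore, forming $\mu$ cubes for every pair $(u,v)$, all disjoint, requires exactly $\mu2^d$ wires of each type. By Lemma~\ref{lem:address} we may take
$$\mu=\max\bigl\{0,\lfloor(W/Q^2-3n^{4/5})/2^d\rfloor\bigr\}.$$
This leaves at most $Q^2(3n^{4/5}+2^d)\le4n^{9/10}$ wires unused. We include their sums among the forms $\ell_i$.

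In one cube, let $s_U$ be the sum carried by $e_{\bar U}$. Its variables have address $\pi(U)$. The wire $e_T$ belongs to a factor at $\pi(T)$ and carries $s_{\bar T}$. For $Z\subseteq[d]$, put $\hat s_Z=\sum_U(-1)^{|Z\cap U|}s_U$. Let $\phi\in\F_p[t]$ have degree at most $d/6$ and satisfy $\phi(t)=(-1)^t$ at the $d/6+1$ integers with $|t-d/2|\le d/12$. Fourier inversion gives
\begin{align*}
s_{\bar T}&=2^{-d}\sum_Z(-1)^{|Z|}(-1)^{|Z\cap T|}\,\hat s_Z\\
&=2^{-d}\sum_U s_U\sum_Z\phi(|Z|)(-1)^{|Z\cap(T\triangle U)|}\\
&\qquad{}+2^{-d}\sum_Z\bigl((-1)^{|Z|}-\phi(|Z|)\bigr)(-1)^{|Z\cap T|}\,\hat s_Z .
\end{align*}
As a function of the indicator bits of $Z$, $\phi(|Z|)$ has degree at most $d/6$. If $|T\triangle U|>d/6$, each of its monomials omits a bit of $T\triangle U$, and summing over that bit shows that the coefficient of $s_U$ is zero. So the first part uses only near variables.

The second part uses only the forms $\hat s_Z$ with $\bigl||Z|-d/2\bigr|>d/12$, and we include these among the $\ell_i$. By Hoeffding's inequality there are at most $2e^{-d/72}2^d$ of them per cube. Thus
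$$\nu\le2e^{-d/72}W+4n^{9/10}=O(n/\log^2n)$$
by~\eqref{eq:param}. On Boolean inputs each form has absolute value at most $2^d\sqrt n\le n$.
\end{proof}

We next remove the exceptional forms. A \emph{local sum} is an expression
$$\sum_{x\in\{0,1\}^X}\ \prod_{\xi\in X}w_\xi(x_\xi)\prod_f g_f(x),$$
where $w_\xi\colon\{0,1\}\to\F_p$ is arbitrary and $g_f$ is a polynomial of degree at most three in the variables near $f$.

\begin{lemma}
\label{lem:local}
The value of the system is a linear combination of $2^{O(n/\log n)}$ local sums. Each of them, with its coefficient, can be generated in polynomial time.
\end{lemma}

\begin{proof}
The numbers $1,\dots,2n+1$ are distinct and nonzero in $\F_p$. Inverting a Vandermonde matrix therefore gives coefficients $\gamma_{h,\theta}$ such that, for all integers $h,t$ between $-n$ and $n$, the sum $\sum_{\theta=1}^{2n+1}\gamma_{h,\theta}\,\theta^t$ is one if $t=h$ and zero otherwise.

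Split the sum defining the value according to the integers $h_i=\ell_i(x)$. Once $h$ is fixed, substitute the expressions of Lemma~\ref{lem:rewire} into each factor $f$, with the constant $h_i$ in place of $\ell_i$. This gives a polynomial $g_f$ of degree at most three in near variables, which equals $f$ whenever $\ell_i(x)=h_i$ for all $i$. The indicator of that event is
$$\sum_{\theta_1,\dots,\theta_\nu}\ \prod_i\gamma_{h_i,\theta_i}\prod_i\theta_i^{\ell_i(x)}.$$
Since the $\ell_i$ are linear, the last product is a product of functions of single variables. Together with the signs $(-1)^{1-x_\xi}$, these give the weights $w_\xi$. There are $(2n+1)^{2\nu}=2^{O(n/\log n)}$ choices of $h$ and $\theta$.
\end{proof}

The last step turns a local sum into constraint problems with only linearly many unknowns.

\begin{lemma}
\label{lem:hubs}
A local sum is the sum of the answers to $2^{O(n^{1/10}\log n)}$ instances of the problem of Theorem~\ref{thm:csp}, each with $L=O(n)$ and $\beta=7n/q$. These instances can be enumerated in time $2^{O(n^{1/10}\log n)}$, and each of their constraints can be evaluated in time $2^{O(n/q+n^{1/10})}$, both in polynomial space.
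\end{lemma}

\begin{proof}
\emph{Choosing positions.}
The \emph{agreement set} of a monomial of $g_f$ is the set of positions at which the addresses of all its variables agree with the address of $f$. The monomial has at most three variables, all near $f$, so this set has at least $d/2$ members. Write $g_f=\sum_A g_{f,A}$, grouping monomials by agreement set, where $A$ ranges over the subsets of $[d]$ of size at least $d/2$.

Expanding $\prod_fg_f$ gives one term $\prod_fg_{f,A_f}$ for each choice of sets $A_f$. The \emph{profile} of this choice records the number $m(u,A)$ of factors at address $u$ with $A_f=A$. There are at most $(n+1)^{Q2^d}=2^{O(n^{1/10}\log n)}$ profiles. We treat them separately, so fix one.

Order the positions greedily. Let $j_i$ be an unused position belonging to as many as possible of those sets $A_f$ that avoid $j_1,\dots,j_{i-1}$, with ties broken by taking the smallest position. This order depends only on the profile. Each set in question contains at least half of the unused positions, so $j_i$ belongs to at least half of these sets. Let $\lambda(A)$ be the first position of $A$ in this order, and let $n_j$ be the number of factors with $\lambda(A_f)=j$. Then
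\begin{equation}
\label{eq:decay}
n_{j_i}\le2^{1-i}n .
\end{equation}

\smallskip\noindent\emph{The constraints.}
A \emph{hub} is a pair $(j,y)\in[d]\times[q]$, and it \emph{serves} the addresses $u$ with $u_j=y$. We will evaluate a factor $f$ at address $u$ in the hub $(j,u_j)$, where $j=\lambda(A_f)$. Since $j\in A_f$, this hub also serves the address of every variable in $g_{f,A_f}$.

For each address $u$ and position $j$, introduce two unknown sets. The first, $F_{u,j}$, is a set of exactly $\sum_{A:\lambda(A)=j}m(u,A)$ of the factors at $u$. The second, $X_{u,j}$, is a set of variables at $u$. Given the sets $F_{u,j}$, define
\begin{equation}
\label{eq:hub}
G_{j,y}(x)=\prod_{u:\,u_j=y}\ \sum_{(A_f)}\ \prod_{f\in F_{u,j}}g_{f,A_f}(x).
\end{equation}
Here the inner sum is over the assignments of sets to the factors in $F_{u,j}$ that use each $A$ with $\lambda(A)=j$ exactly $m(u,A)$ times. Make $G_{j,y}$ multilinear by the rule $x_\xi^2=x_\xi$. There are two kinds of constraint.
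\begin{itemize}
\item The constraint of a hub $(j,y)$ depends on the sets $F_{u,j}$ and $X_{u,j}$ with $u_j=y$. Its value is the coefficient in $G_{j,y}$ of the monomial whose set of variables is $\bigcup_{u:\,u_j=y}X_{u,j}$.
\item The constraint of an address $u$ depends on the sets $F_{u,j}$ and $X_{u,j}$ with $j\in[d]$. It is zero unless $F_{u,1},\dots,F_{u,d}$ partition the factors at $u$. If they do, it is the product, over the variables $\xi$ at $u$, of $w_\xi(1)$ when $\xi\in\bigcup_jX_{u,j}$ and of $w_\xi(0)+w_\xi(1)$ otherwise.
\end{itemize}

A choice of sets $A_f$ with our profile corresponds to exactly one family of partitions $(F_{u,j})$, together with one term from each inner sum in~\eqref{eq:hub}. So the part of $\prod_fg_f$ with this profile equals, on Boolean inputs, the sum of $\prod_{j,y}G_{j,y}$ over these partitions. Choosing the sets $X_{u,j}$ amounts to choosing one monomial from each $G_{j,y}$. For that choice, the sum over $x$ splits into one sum per variable. This sum is $w_\xi(1)$ if $\xi$ occurs in a chosen monomial, and $w_\xi(0)+w_\xi(1)$ if it does not. Hence the product of the constraints, summed over all the unknown sets, is exactly the contribution of our profile to the local sum.

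\smallskip\noindent\emph{Their size.}
Each $g_{f,A}$ has degree at most three, so a nonzero term has $\sum_u|X_{u,j}|\le3n_j$ for all $j$. Make a separate instance for each list of cardinalities $|X_{u,j}|$ satisfying these inequalities. There are at most $(3n+1)^{Qd}=2^{O(n^{1/10}\log n)}$ lists. Each unknown set is now a subset of prescribed size $c$ of a known set, of size $N$ say. Encode it by its lexicographic rank, using $\lceil\log\binom Nc\rceil\le N$ Boolean unknowns, and let constraints be zero on invalid codes.

We use the inequalities $\prod_u\binom{N_u}{c_u}\le\binom{\sum N_u}{\sum c_u}$ and $\log\binom Nc\le\alpha N\log(e/\alpha)$, the second valid for $c\le\alpha N$ and $0<\alpha\le1$. By~\eqref{eq:decay}, at position $j_i$ we may take $\alpha=2^{1-i}$, with $N=n$ for the factors and $N=3n$ for the variables. The number of Boolean unknowns is therefore at most
$$\sum_{i=1}^d\bigl(4n\,2^{1-i}(i+1)+2Q\bigr)\le24n+2Qd .$$
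Each belongs to two constraints, so $L=O(n)$. A hub serves $Q/q$ addresses, so by Lemma~\ref{lem:address} its constraint has arity at most $7n/q$. An address constraint has arity at most $7nd/Q\le7n/q$, because $d\le q^{d-1}$.

\smallskip\noindent\emph{Evaluating them.}
Address constraints take polynomial time. By M\"obius inversion, a coefficient of $G_{j,y}$ is a signed sum of at most $2^{7n/q}$ of its values at Boolean points. At such a point, the inner sum for $u$ in~\eqref{eq:hub} is the coefficient of $\prod_A\tau_A^{m(u,A)}$ in
$$\prod_{f\in F_{u,j}}\ \sum_A\tau_A\,g_{f,A}(x),$$
where the $\tau_A$ are indeterminates and $A$ ranges over the sets with $\lambda(A)=j$. Lagrange interpolation writes this coefficient as a weighted sum over a grid of at most $(n+1)^{2^d}=2^{O(n^{1/10})}$ points, with each term computable in polynomial time. All these sums can be accumulated one term at a time, in polynomial space.
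\end{proof}

To decide whether a matching instance has a perfect matching, the complete algorithm is as follows.
\begin{enumerate}
\item List the sparse subinstances of Lemma~\ref{lem:sparse}.
\item For each subinstance, and for each of the first $2n$ primes $p>n^2$:
\begin{enumerate}
\item Build the system of Lemma~\ref{lem:encode}(a) and choose its addresses.
\item Expand its value into local sums, and these into constraint problems.
\item Solve the constraint problems by Theorem~\ref{thm:csp}, and combine their answers to get the value of the system.
\end{enumerate}
\item Answer yes if some system has nonzero value.
\end{enumerate}

\section{Analysis}

We first bound the cost of evaluating one system.

\begin{lemma}
\label{lem:value}
The value of a $\Delta$-system of order $n$ can be computed deterministically in time $2^{O(n\sqrt{\log(\Delta\log n)/\log n})}$ and polynomial space.
\end{lemma}

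\begin{proof}
We have $d=\Theta(\log(\Delta\log n))$. If $2^d>n^{1/20}$, the stated bound allows us to sum over all of the at most $2^{3n}$ assignments.

Otherwise apply Lemmas~\ref{lem:local} and~\ref{lem:hubs}, which give $2^{O(n/\log n)}$ constraint problems in all. Each has $L=O(n)$ and $\beta=7n/q$. As $L/\sqrt{\log(2+L/\beta)}$ increases with $L$, Theorem~\ref{thm:csp} solves each with $2^{O(n/\sqrt{\log q})}$ operations. An operation takes time $2^{O(n/q+n^{1/10})}$. By~\eqref{eq:param}, the logarithm of the total time is
$$O\Bigl(\frac n{\log n}+\frac n{\sqrt{\log q}}+\frac nq\Bigr)=O\Bigl(n\sqrt{\frac d{\log n}}\Bigr).$$
The problems are generated and solved one at a time, so the space is polynomial.
\end{proof}

\begin{theorem}
\label{thm:main}
For every block shape $a\times b$ with $ab=n$, and every set $S$ of cells, $\Nishio(S)$ can be computed deterministically in time
$$2^{O(n\sqrt{\log\log n/\log n})}$$
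and polynomial space. The same bounds hold for deciding 3- and 4-dimensional matching instances of order $n$.
\end{theorem}

\begin{proof}
A matching instance with $k\le4$ has at most $n^{3n}$ perfect matchings. The primes used in Section~\ref{sec:alg} are polynomially bounded, and their product exceeds $n^{4n}$. So a subinstance has a perfect matching exactly when one of its systems has nonzero value, and the algorithm is correct by Lemma~\ref{lem:sparse}. It evaluates $2^{O(n/\log n)}$ systems with $\Delta=O(\log^8n)$, so Lemma~\ref{lem:value} gives the stated bounds.

A cell $s\in S$ lies in $\Nishio(S)$ if and only if a valid placement remains after the other cells of its block are deleted from $S$. Thus at most $n^2$ runs of the algorithm determine $\Nishio(S)$.
\end{proof}

Sparsification is the only step that loses solutions. When it can be omitted, we obtain exact counts.

\begin{theorem}
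\label{thm:count}
Let $1\le\rho\le n$, and suppose that either
\begin{enumerate}
\item[(a)] each row, column, and block contains at most $\rho$ cells of $S$, or
\item[(b)] the blocks are square, and the matrix of each block has rank at most $\rho$.
\end{enumerate}
Then the number of valid placements in $S$, and the number through each cell, can be computed deterministically in time $2^{O(n\sqrt{\log(\rho\log n)/\log n})}$ and polynomial space. This time is $2^{o(n)}$ when $\rho=n^{o(1)}$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:encode} and~\ref{lem:value} for each of the same $2n$ primes, and combine the results by the Chinese remainder theorem. To count the placements through a cell, first delete the other cells of its block. This preserves each of the two hypotheses.
\end{proof}

Case (b) places no bound on the size of $S$. For instance, it applies when $n^{o(1)}$ cells have been ruled out in each block, and it continues to apply when any number of entire rows, columns, and blocks are also ruled out, apart from the cells where the digit has been placed.

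Eppstein~\cite{Epp} asked whether complete puzzles can be solved in time $2^{o(n^2)}$. A positive answer already follows from~\cite{KKN} by the standard encoding below. Theorem~\ref{thm:main} improves the resulting exponent by a factor of $\sqrt{\log\log n}$.

\begin{corollary}
\label{cor:full}
An $n\times n$ Sudoku puzzle can be solved deterministically in time $2^{O(n^2\sqrt{\log\log n/\log n})}$ and polynomial space.
\end{corollary}

\begin{proof}
Use four classes of size $n^2$: cells, row--digit pairs, column--digit pairs, and block--digit pairs. Writing a digit in a cell determines a tuple, and for a cell with a clue we keep only the tuple of that clue. The solutions of the puzzle are the perfect matchings. We can find one by fixing the cells in turn, with at most $n^3$ calls to the decision algorithm.
\end{proof}

\section{Hardness}

The reduction in~\cite{Epp} gives each variable and clause a band of its own. To compare running times for Nishio and 3-SAT, we need many gadgets to share a band. We keep the idea of representing a variable by a cycle of blocks within a band, but put the clauses in stacks.

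\begin{theorem}
\label{thm:hard}
A 3-CNF formula with $c$ clauses can be transformed in polynomial time into a set $S$ of cells, in an $n\times n$ grid with square blocks and $n=O(c)$, so that $\Nishio(S)\ne\emptyset$ if and only if the formula is satisfiable.
\end{theorem}

\begin{proof}
We may assume that no clause is empty or repeats a variable. Replace each repeated variable by one copy per occurrence, joined in a cycle of implications~\cite{Tov}. There are now $v\le3c$ variables, each occurring at most three times, and each clause has at most three literals. Let $s=\lceil\sqrt v\rceil$, $m=9s+1$, and $n=m^2$.

Each variable shares a clause with at most six others, so the variables can be colored greedily with seven colors so that no clause repeats a color. Split the color classes into at most $s+7\le m$ groups of size at most $s$, and give each group a band. Say that two clauses conflict if some band holds a variable of each. A clause conflicts with at most $9s$ others, so we can greedily assign the clauses to the $m$ stacks with conflicting clauses in different stacks. Associate each occurrence of a variable in a clause with the block where the band of the variable meets the stack of the clause. Distinct occurrences receive distinct blocks.

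Let the block $B$ in band $i$ and stack $j$ \emph{own} the $j$th row of its band, denoted $r(B)$, and the $i$th column of its stack. Every row and column has exactly one owner. In a block with no occurrence, $S$ contains only the cell in the row and column that the block owns. For each clause, call the columns owned by its blocks the columns of that clause, and mark one of them.

Let $B_1,\dots,B_t$ be the blocks of a variable, indexed cyclically. In $B_i$, the value false selects row $r(B_i)$ and the value true selects row $r(B_{i+1})$. For each truth value, put into $S$ the cells where the selected row meets the columns of the clause of $B_i$, omitting the marked column if that value makes the literal of $B_i$ false.

Given a satisfying assignment, use the rows that it selects. In each clause give the marked column to a true literal, and distribute the other columns among the other literals. Together with the single cells of the remaining blocks, this is a valid placement in $S$.

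Conversely, take a valid placement in $S$. If $t\ge2$ and $B_i$ uses $r(B_{i+1})$, then $B_{i+1}$ must use $r(B_{i+2})$, and so on around the cycle. Thus all blocks of a variable select the same truth value. If $t=1$, choose a truth value that put the used cell into $S$. The marked column of a clause meets $S$ only in the blocks of that clause, and the block that covers it has a true literal. So the assignment is satisfying.
\end{proof}

In particular, an algorithm for Nishio with time $2^{o(n/\sqrt{\log n})}$ would solve 3-SAT in time $2^{o(c/\sqrt{\log c})}$, improving on~\cite{Cla,Gas,OAI}.

\section{Conclusions}

We have reduced the exponent for single-digit Sudoku deduction to $O(n\sqrt{\log\log n/\log n})$. The improvement is asymptotic only. We have not implemented the algorithm, and its constants are far too large for puzzles of ordinary size, for which the algorithm of~\cite{Epp} remains the appropriate choice.

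A factor of $\sqrt{\log\log n}$ still separates our exponent from the one known for 3-SAT with $O(n)$ clauses. It comes from the length of the addresses, which must absorb the polylogarithmic degree left by sparsification. Can Nishio be solved in time $2^{O(n/\sqrt{\log n})}$?

Our counting algorithm needs either low degree or low rank. Blocks of shape $1\times n$ turn the unrestricted counting problem into the computation of a $0$--$1$ permanent. Can the valid placements in an arbitrary set of cells be counted in time $2^{o(n)}$, at least for square blocks?

\raggedright
\begin{thebibliography}{99}

\bibitem{AW}
J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{Proc. 49th ACM Symp. Theory of Computing}, pp.~641--652, 2017.

\bibitem{Bjo}
A.~Bj\"orklund. Exact covers via determinants. \emph{Proc. 27th Symp. Theoretical Aspects of Computer Science}, pp.~95--106, 2010.

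\bibitem{CMZ}
L.~Chen, Y.~Mao, and G.~Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

\bibitem{Cla}
Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 26, 2026.

\bibitem{Epp}
D.~Eppstein. Solving single-digit Sudoku subproblems. arXiv:1202.5074, 2012.

\bibitem{Gas}
S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem{KKN}
T.~Koana, S.~Kumabe, and J.~Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

\bibitem{KPSZ}
M.~Kundu, F.~Panolan, S.~Saurabh, and M.~Zehavi. After ETH: Canonical sparsification for set packing and covering. arXiv:2612.10660, 2026.

\bibitem{OAI}
OpenAI. The Exponential Time Hypothesis is false. Preprint, revised October 25, 2026.

\bibitem{Rys}
H.~J. Ryser. \emph{Combinatorial Mathematics}. Mathematical Association of America, 1963.

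\bibitem{Tov}
C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8(1):85--89, 1984.

\bibitem{YS}
T.~Yato and T.~Seta. Complexity and completeness of finding another solution and its application to puzzles. \emph{IEICE Trans. Fundamentals} E86-A(5):1052--1060, 2003.

\end{thebibliography}
\end{document}
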